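# One Momentum Buffer Suffices: Scheduled Normalized Stochastic Heavy Ball Accelerates Least Squares at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With constant parameters and small batches, the stochastic heavy ball is known to be no faster than SGD on least squares. We prove that scheduling both its momentum and its learning rate removes this obstruction. Consider a least-squares problem whose features have bounded kurtosis and whose Hessian $H$ has spectrum in $[\mu,L]$. At batch size $B$, the normalized heavy ball with an explicit schedule reduces the bias by a factor $\epsilon$ in

$$\tilde O\Big(\Big(\sqrt{L/\mu}+\frac{\operatorname{tr}H^{1/2}}{B\sqrt\mu}\Big)\log\frac1\epsilon\Big)$$

iterations. Its variance is within logarithmic factors of the statistical rate. The method keeps one buffer and returns its last iterate. It needs a horizon and one base learning rate, but not $\mu$. The same run has an $\tilde O(1/n^2)$ bias bound without strong convexity.

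For noiseless Gaussian data in dimension $d$ with eigenvalues $i^{-2}$ and $B=1$, the method halves the error with $\tilde O(d)$ samples, which is optimal up to logarithms. On that problem, every constant-coefficient two-step method, including Nesterov's, has asymptotic rate $1-O(d^{-4/3})$ at best.

## 1 Introduction

The normalized stochastic heavy ball (NSHB) moves along a running average of mini-batch gradients:

$$\mathbf m^k=\beta_k\mathbf m^{k-1}+(1-\beta_k)\mathbf g^k,\qquad \mathbf x^{k+1}=\mathbf x^k-\alpha_k\mathbf m^k. \tag{1}$$

For $\alpha_k\equiv\alpha$ this reads $\mathbf x^{k+1}=\mathbf x^k-\alpha(1-\beta_k)\mathbf g^k+\beta_k(\mathbf x^k-\mathbf x^{k-1})$. Wen, Deng, Sun and Li [1] study this recursion with an adaptive $\beta_k$, modeled on the best momentum for noiseless quadratics. Their bounds give convergence to an $O(\alpha)$ neighborhood, but no speed-up over SGD.

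Behind that work lies a basic question: *can changing the parameters during the run make this one-buffer recursion provably faster than SGD at small batch size?* For least squares we show that it can, by a polynomial factor, when $\alpha_k$ varies together with $\beta_k$.

### 1.1 Contributions

- We construct a schedule with $\beta_k\in[0,1)$ and $\alpha_k\ge0$ that attains the complexity in the abstract (Theorem 1). The same schedule gives an accelerated bound without strong convexity (Theorem 2).
- The schedule uses the buffer only to average gradients taken at one point. The theorems therefore also apply to *SGD without momentum*, with scheduled step sizes and batch sizes.
- We show that constant-coefficient two-step methods cannot match this complexity (Theorem 3). At fixed accuracy, no algorithm improves the dependence on $\operatorname{tr}H^{1/2}$ by more than logarithms (Proposition 1).

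The table gives the cost of gaining a constant factor in accuracy, up to logarithms, for noiseless Gaussian data with $B=1$.

| Method | General spectrum | $\lambda_i=i^{-2}$ |
|---|---|---|
| SGD | $\operatorname{tr}H/\mu$ | $d^2$ |
| Accelerated SGD [4] | $\sqrt{d\operatorname{tr}H/\mu}$ | $d^{3/2}$ |
| Any constant two-step method (Theorem 3, asymptotic) | | at least $d^{4/3}$ |
| **Scheduled NSHB** | $\operatorname{tr}H^{1/2}/\sqrt\mu$ | $d$ |
| Any algorithm (Proposition 1) | at least $d$ | at least $d$ |

Since $\operatorname{tr}H^{1/2}\le\sqrt{d\operatorname{tr}H}$, the new bound is never worse than that of [4] on Gaussian data, up to logarithms.

### 1.2 Related Works

**Stochastic momentum.** Kidambi et al. [2] and Morwani et al. [3] show that the constant-parameter heavy ball does not improve on SGD at small batch size. Jain et al. [4] obtain acceleration with a Nesterov-type method. Varre and Flammarion [5] treat the case without strong convexity, where their bias bound on Gaussian data has order $d\operatorname{tr}H\,\|\mathbf x^0-\mathbf x^*\|^2/n^2$.

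**Decaying spectra.** Yarotsky and Velikanov [6] prove that stationary methods with finite memory do not improve the power-law exponents of SGD. Yarotsky [7] improves them with infinite memory, and Ferbach et al. [8] improve scaling exponents with a time-dependent Nesterov-type method.

Yue et al. [9] use $\operatorname{tr}H^{1/2}$ as a complexity measure. They state a bound of this form for a constant-parameter zeroth-order method. For mini-batch gradients, Theorem 3 excludes such a bound for constant two-step methods.

**Large steps.** Chebyshev step sizes go back to Young [10]. The binary factorization and ordering used below are due to Lebedev and Finogenov [11]. Agarwal, Goel and Zhang [12] analyze their stability under perturbations. Kelner et al. [13] interleave large and small steps for clustered spectra, including a stochastic variant.

We add two ingredients to this ordering: sparse damping subtrees, and batch sizes inherited along the tree. Together they control noise that grows with the loss, at polylogarithmic cost.

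### 1.3 Notation

We write $\lambda_1,\dots,\lambda_d$ for the eigenvalues of $H$, and $L$ and $\mu$ for the largest and smallest. Put $\kappa=L/\mu$ and $\tau=\operatorname{tr}H^{1/2}$. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides powers of the logarithm of its argument.

## 2 NSHB with a Tree Schedule

Fix a base learning rate $h>0$ and an integer $M\ge2$. Set

$$T=2^M,\qquad s=\lceil\log_2M\rceil,\qquad \omega=\frac1{24M},\qquad A=C_0M^{14},$$

where $C_0$ is a sufficiently large absolute constant.

**Update$(\eta,b)$.** Run $b$ iterations of (1) with momenta $0,\frac12,\frac23,\dots,1-\frac1b$. Use learning rate $0$ in the first $b-1$ iterations and $h\eta$ in the last. This replaces $\mathbf x$ by $\mathbf x-h\eta\bar{\mathbf g}$, where $\bar{\mathbf g}$ averages $b$ mini-batch gradients at $\mathbf x$.

**Tree$(r,\theta,a,S)$.** The arguments are a level, an angle, an inherited batch size and an integer multiplier.

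1. Put $\bar b=A2^r+a$ and run Update$\big(1/\sin^2(2^{-r}\theta),\,S\lceil\bar b\rceil\big)$.
2. For $l=0,\dots,r-1$, with $p=\max\{4^{l-r},\omega\}$:
   - if $l<r-s$, run the *auxiliary child* Tree$(l,\pi/2,p\bar b,S)$;
   - then run the *main child* Tree$(l,\pi/2-2^{l-r}\theta,p\bar b,S)$.

**Cycle$(m,S)$.** Run Tree$(r,\pi/2,0,S)$ for $r=0,\dots,m$.

**Algorithm 1 (Scheduled NSHB).**

- *Phase I.* For $m=0,\dots,M$, run Cycle$(m,1)$ once.
- *Phase II.* For $m=0,\dots,M$, run Cycle$(m,1)$ a total of $2^{M-m}$ times.
- *Phase III.* For $m=M,\dots,0$, run Cycle$(m,2^{M-m})$ once.

Return the last iterate $\mathbf x^n$.

The state consists of $\mathbf x$, $\mathbf m$ and $O(M)$ scalars. The main children implement Chebyshev polynomials. The auxiliary children are few, but they damp the noise that those polynomials would retain. The inherited batch size protects the small steps that follow a large one, while the loss is temporarily high.

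## 3 Convergence Analysis

**Assumption 1.** We have $f(\mathbf x)=f^*+\frac12\|\mathbf x-\mathbf x^*\|_H^2$ with $H\succeq0$. For some $\psi\ge1$ and $\sigma\ge0$, conditionally on the past,

$$\mathbb E\,\mathbf g^k=\nabla f(\mathbf x^k),\qquad \operatorname{Cov}(\mathbf g^k)\preceq\frac{\psi\|\mathbf x^k-\mathbf x^*\|_H^2+\sigma^2}{B}\,H .$$

This holds for least squares with $B$ fresh samples $(\mathbf a,y)$ per iteration, provided that

$$\mathbb E\langle\mathbf a,\mathbf v\rangle^4\le\tfrac\psi2\|\mathbf v\|_H^4\ \text{ for all }\mathbf v,\qquad \mathbb E\big[(y-\langle\mathbf a,\mathbf x^*\rangle)^2\mathbf a\mathbf a^\top\big]\preceq\tfrac{\sigma^2}2H.$$

For centered Gaussian features and independent label noise of variance $\sigma^2$, it holds with $\psi=2$.

**Assumption 2.** $h\le\min\{1/L,\ B^2/(\psi\tau)^2\}$.

**Theorem 1.** *Algorithm 1 makes $n\le CT\log^{16}T$ iterations, of which at most $CT\log T$ have a nonzero learning rate. Under Assumptions 1 and 2, if $\mu>0$,*

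$$\mathbb Ef(\mathbf x^n)-f^*\le4\cdot2^{-T\sqrt{h\mu}/2}\big(f(\mathbf x^0)-f^*\big)+\frac{\sigma^2d}{2BT}.$$

**Theorem 2.** *Under Assumptions 1 and 2, with $\mu=0$ allowed, the same output satisfies*

$$\mathbb Ef(\mathbf x^n)-f^*\le\frac{\|\mathbf x^0-\mathbf x^*\|^2}{2hT^2}+\frac{\sigma^2d}{2BT}.$$

Take the largest admissible $h$. The first term of Theorem 1 is then at most $\epsilon(f(\mathbf x^0)-f^*)$ once

$$T\ge2\max\Big\{\sqrt\kappa,\ \frac{\psi\tau}{B\sqrt\mu}\Big\}\log_2\frac4\epsilon .$$

For bounded $\psi$, this has three consequences.

- If $\lambda_i=i^{-a}$ with $0\le a\le2$, then $\tau/\sqrt\mu\le d(1+\log d)$. The sample cost is nearly linear in $d$, although $\kappa$ may be $d^2$.
- If $\lambda_i=i^{-a}$ with fixed $a>2$, batch size one already gives $\tilde O(\sqrt\kappa\log\frac1\epsilon)$ iterations, the accelerated rate for exact gradients.
- For any spectrum, $B=\lceil\psi\tau/\sqrt L\rceil$ gives $\tilde O(\sqrt\kappa\log\frac1\epsilon)$ parameter updates and $\tilde O(\frac\tau{\sqrt\mu}\log\frac1\epsilon)$ samples simultaneously.

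The next result shows that constant coefficients cannot give these bounds. The recursion (2) includes SGD, the heavy ball, Nesterov's method and the accelerated SGD of [4], each written in terms of its query points.

**Theorem 3.** *Let the features be Gaussian with $\lambda_i=i^{-2}$, let the labels be noiseless, and let $B=1$. For real constants $\beta,p,q$ consider*

$$\mathbf x^{k+1}=\mathbf x^k+\beta(\mathbf x^k-\mathbf x^{k-1})-p\,\mathbf g^k-q(\mathbf g^k-\mathbf g^{k-1}),\qquad \mathbf g^{-1}=\nabla f(\mathbf x^{-1}). \tag{2}$$

*If $\rho\in(0,1)$ and $\mathbb Ef(\mathbf x^k)-f^*=O((1-\rho)^{2k})$ for all $\mathbf x^0,\mathbf x^{-1}$, then $\rho\le8d^{-4/3}$.*

On this problem Algorithm 1 halves the expected error in $O(d\log^{17}d)$ iterations. The following standard dimension count shows that this is nearly optimal.

**Proposition 1.** *Let the features be Gaussian with known $H\succ0$, and let the labels be noiseless. For any estimator $\hat{\mathbf x}$ using at most $d/2$ samples and any $\mathbf x^0$, there is an $\mathbf x^*$ with any prescribed positive initial gap such that*

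$$\mathbb Ef(\hat{\mathbf x})-f^*\ge\tfrac12\big(f(\mathbf x^0)-f^*\big).$$

Taking $H=\mu I$ shows that order $\tau/(B\sqrt\mu)$ iterations are necessary in the worst case. Taking $d=2nB$ and $H=(\tau/d)^2I$ gives error at least $\tau^2\|\mathbf x^0-\mathbf x^*\|^2/(16B^2n^2)$. Thus the $\tau$-dependent terms of Theorem 1 (at fixed accuracy) and Theorem 2 are minimax optimal up to logarithms.

## 4 Conclusion

On least squares, scheduled parameters let the one-buffer recursion (1) improve polynomially on SGD and on constant two-step momentum methods. The schedule does not depend on $\mu$.

The result has limits. It concerns quadratic objectives and the final iterate, and intermediate losses may be larger by a polynomial factor in $T$. The learning rate varies and sometimes far exceeds $1/L$. The logarithmic exponent is large and has not been optimized. We make no acceleration claim for the particular adaptive rule of [1].

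## Appendix

Lemmas 1–4 concern one tree whose root has level at most $M$, angle $\pi/2$ and inherited batch size $0$. A *node* $v$ is a call of Tree. It has level $r(v)$ and performs one update $(\eta_v,b_v)$. Write $j\in v$ if $j$ is $v$ or a descendant of $v$. Nodes are ordered by execution time. By induction, all angles lie in $[\pi/4,\pi/2]$.

Give an edge on which the level drops by $\Delta$ the weight $\max\{4^{-\Delta},\omega\}$. For $j\in v$, let $p(v,j)$ be the product of the weights from $v$ down to $j$. Define

$$w_j=16^{\,r(\mathrm{root})-r(j)}\,p(\mathrm{root},j)^2 .$$

Across an edge with drop $\Delta$, $w$ is multiplied by $\max\{1,\omega4^\Delta\}^2$. Hence $w$ is nondecreasing down the tree and is unchanged when $\Delta=1$. Moreover,

$$16^{r(j)}w_j=16^{r(v)}w_v\,p(v,j)^2\qquad(j\in v). \tag{3}$$

For $t=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, put

$$K=2^s\in[M,2M),\qquad z_r=4^rt,\qquad \zeta_r=\min\{1,\,64K^4/z_r^2\},$$

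with $\zeta_r=1$ when $t=0$. Splitting at $z_r=K^2$ and summing geometric series gives

$$\zeta_r\max\{1,z_r\}^{3/2}\le CK^3,\qquad \sum_{r=0}^m\zeta_r^2z_r^{3/2}\le CK^3\min\{1,z_m\}^{3/2}. \tag{4}$$

**Lemma 1.** *For every node $v$ and every $j\in v$,*

$$\sum_{j'\in v}p(v,j')\le2,\qquad b_j\ge SA2^{r(v)}p(v,j).$$

*A tree of level $m$ has at most $4\cdot2^m$ nodes and uses at most $8SA(m+1)2^m$ iterations.*

*Proof.* Main children have drops $\Delta\ge1$, and auxiliary children have drops $\Delta>s\ge1$. The weights of the edges leaving a node therefore sum to at most $\frac13+\frac1{12}+2M\omega=\frac12$. This gives the first bound.

Unrolling the batch recursion gives $\bar b_j=A\sum_{v:\,j\in v}2^{r(v)}p(v,j)$, which gives the second.

Let $\xi=2+2^{-s}$. Then

$$\sum_{\Delta\ge1}\xi^{-\Delta}+\sum_{\Delta>s}\xi^{-\Delta}=\frac{1+\xi^{-s}}{\xi-1}\le1.$$

By induction, a tree of level $m$ has at most $\xi^{m-r}$ nodes of level $r$. Since $2^s\ge M$, this is at most $2\cdot2^{m-r}$. The node count follows, and $\sum_j\bar b_j\le2A\sum_v2^{r(v)}\le4A(m+1)2^m$. Rounding up costs at most a factor $2$. □

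Define

$$P_v(t)=\prod_{j\in v}(1-\eta_jt),\qquad G_{r,\theta}(t)=1-\frac{\sin^2(2^r\varphi)}{\sin^2\theta}.$$

**Lemma 2.** *Let $t\in[0,1]$, and let $v$ have level $r$ and angle $\theta$. Then $\eta_v\le2\cdot4^r$, and*

$$P_v=G_{r,\theta}E_v\quad\text{with}\quad|G_{r,\theta}|\le1,\quad|E_v|\le\zeta_{r+1}\le1 .$$

*If $c$ is a child of $v$ of level $l$, the product $R$ of the factors $1-\eta_jt$ over those $j\in v$ that precede $c$ satisfies*

$$|R|\le\zeta_l\max\big\{1,\ 2\cdot4^{r-l}\min\{1,z_l\}\big\}. \tag{5}$$

*The product of all factors in Cycle$(m,S)$ has absolute value at most $1/(1+z_m)$.*

*Proof.* Concavity of the sine gives $\sin^2(2^{-\Delta}\theta)\ge4^{-\Delta}/2$ for $\Delta\ge0$. This bounds $\eta_v$ and shows $|G_{r,\theta}|\le1$.

The double-angle formula gives $G_{l+1,2\vartheta}=G_{l,\vartheta}\,G_{l,\pi/2-\vartheta}$. Consequently, for $0\le l\le r$,

$$(1-\eta_vt)\prod_{l'<l}G_{l',\,\pi/2-2^{l'-r}\theta}=G_{l,\,2^{l-r}\theta}. \tag{6}$$

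Taking $l=r$ shows by induction that $P_v=G_{r,\theta}E_v$, where

$$E_v=\prod_{c\text{ main}}E_c\prod_{c\text{ auxiliary}}P_c,\qquad |E_v|\le1 .$$

We also have $G_{l,\pi/2}=\cos^2(2^l\varphi)$ and

$$\prod_{l<k}\cos^2(2^l\varphi)=\frac{\sin^2(2^k\varphi)}{4^k\sin^2\varphi}\le\min\{1,1/z_k\}. \tag{7}$$

So the auxiliary children contribute at most $\min\{1,K^2/z_r\}$ to $|E_v|$. This remains true for $r\le s$, when there are none. For $r\ge1$, apply the same bound to the main child of level $r-1$. This gives $|E_v|\le K^4/(z_rz_{r-1})=64K^4/z_{r+1}^2$. For $r=0$ we have $E_v=1=\zeta_1$.

The main children preceding $c$ are exactly those of level less than $l$. By (6), $R$ equals $G_{l,2^{l-r}\theta}$ times factors of absolute value at most $1$. If $l\ge1$, one of these is the $E$-factor of level $l-1$, which is bounded by $\zeta_l$. If $l=0$, then $\zeta_0=1$. Now (5) follows from $\sin^2(2^l\varphi)\le\min\{1,z_l\}$.

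Finally, the product over a cycle is bounded by $\prod_{l\le m}\cos^2(2^l\varphi)$. If $2^m\varphi\le\pi/2$, its last factor is at most $1/(1+4^m\varphi^2)\le1/(1+z_m)$. Otherwise $z_m>1$, and (7) gives $1/(4z_m)\le1/(1+z_m)$. □

For $j\in v$, let $F_{v,j}(t)$ be the product of the factors of those nodes of $v$ that precede $j$.

**Lemma 3.** *For some $Q\in[1,CM^8]$, we have $F_{v,j}(t)^2\le Q\,w_j/w_v$ for all $t\in[0,1]$ and $j\in v$.*

*Proof.* The case $j=v$ is trivial. Otherwise let $v=v_0,v_1,\dots,v_k=j$ be the path from $v$ to $j$. Put $y_l=z_{r(v_l)}$ and $Y_l=\max\{1,y_l\}$. Then $F_{v,j}=\prod_{l<k}R_l$, where $R_l$ is the product in (5) for the pair $(v_l,v_{l+1})$.

For $l\ge1$, (5) gives

$$|R_l|\le\max\{1,\,2y_l/Y_{l+1}\}\le2Y_l/Y_{l+1}.$$

The last factor $2$ can be dropped when $y_l\le\frac12$. Since $y_l\le4^{1-l}y_1$, the number $N$ of indices $l\ge1$ with $y_l>\frac12$ satisfies $2^N\le3\sqrt{Y_1}$. Therefore $\prod_{1\le l<k}|R_l|\le3Y_1^{3/2}$.

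Let $\Delta=r(v)-r(v_1)$. Applying (5) to $R_0$ and then using (4),

$$|F_{v,j}|\le6\cdot4^\Delta\zeta_{r(v_1)}Y_1^{3/2}\le CK^34^\Delta\le CK^3\omega^{-1}\sqrt{w_{v_1}/w_v}.$$

Since $w_{v_1}\le w_j$, the claim follows. □

We now bound the accumulated noise. Put $c_j(t)=w_j\eta_j^2t^2/b_j$. Let $W_{j,j'}(t)$ be the product of the factors strictly between $j$ and $j'$. For $j\in v$, let $W_j^v(t)$ be the product of the factors of $v$ that follow $j$. This last product consists of complete subtree polynomials, so $|W_j^v|\le1$.

**Lemma 4.** *For all $t\in[0,1]$ and every node $v$,*

$$N_v:=\sum_{j\in v}c_j\,(W_j^v)^2\le\frac{CM^3}{SA}\,w_v\sqrt t\,\min\{1,z_{r(v)}\}^{3/2}. \tag{8}$$

*If $C_0$ is large enough, then for every node $j'$,*

$$\sum_{j\text{ before }j'}c_j\,W_{j,j'}^2\le\tfrac12w_{j'}\sqrt t. \tag{9}$$

*Proof.* By (3) and Lemmas 1 and 2,

$$\sum_{j\in v}c_j\le\frac{4t^2w_v8^{r(v)}}{SA}\sum_{j\in v}p(v,j)\le\frac8{SA}\,w_v\sqrt t\,z_{r(v)}^{3/2}. \tag{10}$$

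Suppose $r=r(v)\ge1$. The last child $v'$ of $v$ has level $r-1$, and $w_{v'}=w_v$. For $j\in v$ outside $v'$, the product $W_j^v$ contains $P_{v'}$, so $|W_j^v|\le\zeta_r$. Hence

$$N_v\le\frac8{SA}w_v\sqrt t\,\zeta_r^2z_r^{3/2}+N_{v'}.$$

At level $0$ the same inequality holds without the last term. Iterating and using (4) proves (8).

For (9), follow the path from the root to $j'$. Each node before $j'$ belongs to exactly one set of the form

$$I(v,c)=\{j\in v:\ j\text{ precedes }c\},$$

where $(v,c)$ is an edge of this path. Let $r=r(c)$ and $Z=\sum_{j\in I(v,c)}c_jW_{j,c}^2$. Each $W_{j,c}$ in this sum is a product of complete subtree polynomials. Also $w_c\ge\omega^216^{r(v)-r}w_v$, so (10) yields

$$\sum_{j\in v}c_j\le\frac8{A\omega^2}\,w_c\sqrt t\,z_r^{3/2}. \tag{11}$$

If $r=0$, then (11) already bounds $Z$. If $r\ge1$, let $c'$ be the main child of $v$ of level $r-1$, and split $I(v,c)$ into three parts.

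- Nodes before $c'$ have $|W_{j,c}|\le\zeta_r$. They contribute at most $\zeta_r^2$ times the right side of (11).
- Nodes in $c'$ contribute at most $N_{c'}$, and $w_{c'}\le16w_c$.
- The remaining nodes, if any, form the auxiliary child $c''$ of level $r$. They contribute $N_{c''}$, and $w_{c''}=w_c$.

In every case, (4) and (8) give $Z\le CM^5w_c\sqrt t/A$.

For $j\in I(v,c)$ we have $W_{j,j'}=W_{j,c}F_{c,j'}$. By Lemma 3, each of the at most $M$ path edges contributes at most $CM^{13}w_{j'}\sqrt t/A$ to (9). Since $A=C_0M^{14}$, the bound follows. □

We return to the stochastic iteration, under Assumptions 1 and 2. Let $\mathbf e_i$ be orthonormal eigenvectors of $H$, and set

$$t_i=h\lambda_i\in[0,1],\qquad \nu_i=\frac\psi B\sqrt{t_i},\qquad u_i=\lambda_i\,\mathbb E\langle\mathbf x-\mathbf x^*,\mathbf e_i\rangle^2 .$$

Assumption 2 gives $\sum_i\nu_i\le1$. Write $|u|=\sum_iu_i=2(\mathbb Ef(\mathbf x)-f^*)$ and $\Lambda=|u|+\sigma^2/\psi$.

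**Lemma 5.** *Let $\delta=1/48$, and let $C_0$ be large enough. For $m\le M$, Cycle$(m,S)$ maps $u$ to $u^+$ with*

$$u_i^+\le\frac{u_i}{(1+4^mt_i)^2}+\frac\delta S\,\nu_i\min\{1,4^mt_i\}^{3/2}\,\Lambda. \tag{12}$$

*Proof.* The gradient noise is conditionally centered. By Assumption 1, one Update$(\eta,b)$ therefore satisfies

$$u_i^+\le(1-\eta t_i)^2u_i+\frac\psi B\,\frac{\eta^2t_i^2}{b}\,\Lambda. \tag{13}$$

Consider one tree, of level $r$, entered with state $u$ and value $\Lambda$. Let $\Lambda_j$ be the value just before node $j$. Unroll (13), sum over $i$, and apply Lemma 3 and (9):

$$\begin{aligned}
\Lambda_{j'}&\le Qw_{j'}\Lambda+\frac\psi B\sum_i\sum_{j\text{ before }j'}c_j(t_i)W_{j,j'}(t_i)^2\,\frac{\Lambda_j}{w_j}\\
&\le w_{j'}\Big(Q\Lambda+\frac12\max_{j\text{ before }j'}\frac{\Lambda_j}{w_j}\Big).
\end{aligned}$$

By induction, $\Lambda_j\le2Qw_j\Lambda$ for all $j$. Unrolling (13) to the end of the tree and using (8) now gives

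$$u_i^+\le P_{\rm root}(t_i)^2u_i+\frac{\delta_0}S\,\nu_i\min\{1,4^rt_i\}^{3/2}\Lambda,\qquad \delta_0=\frac C{C_0M^3}.$$

In particular, one tree multiplies $\Lambda$ by at most $1+\delta_0$.

A cycle consists of at most $M+1$ trees, all of level at most $m$. Compose their bounds, and use Lemma 2 for the product of their polynomials. This gives (12) with $(M+1)\delta_0(1+\delta_0)^M$ in place of $\delta$. That quantity is at most $\delta$ when $C_0$ is large. □

Number the cycles of Algorithm 1 by $k=1,2,\dots$, and let cycle $k$ have level $m_k$ and multiplier $S_k$. Put

$$\varrho_{k,i}=\frac1{1+4^{m_k}t_i},\qquad \chi_{k,i}=\min\{1,4^{m_k}t_i\}^{3/2}.$$

By Lemma 5 and induction, the state after $k$ cycles satisfies $u\le X^k+V^k$ coordinatewise. Here $X^0$ is the initial state, $V^0=0$, and

$$X_i^k=\varrho_{k,i}^2X_i^{k-1}+\delta\nu_i\chi_{k,i}|X^{k-1}|,$$

$$V_i^k=\varrho_{k,i}^2V_i^{k-1}+\frac\delta{S_k}\nu_i\chi_{k,i}\Big(|V^{k-1}|+\frac{\sigma^2}\psi\Big).$$

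**Lemma 6.** *Let $a_l=(1+\min\{1,4^{m_l}h\mu\})^{-1}$. For $k\ge k_0$,*

$$|X^k|\le2|X^{k_0}|\prod_{k_0<l\le k}a_l. \tag{14}$$

*At the end of Algorithm 1, $|V|\le\sigma^2d/(BT)$.*

*Proof.* We use two elementary facts:

$$\chi_{l,i}\le2(1-\varrho_{l,i}),\qquad \sum_{l\le k}(1-\varrho_{l,i})\prod_{l<l'\le k}\varrho_{l',i}\le1. \tag{15}$$

Let $\tilde X^k=X^k/\prod_{k_0<l\le k}a_l$. Since $\varrho_{l,i}\le a_l$ and $a_l\ge\frac12$,

$$\tilde X_i^l\le\varrho_{l,i}\tilde X_i^{l-1}+4\delta\nu_i(1-\varrho_{l,i})|\tilde X^{l-1}|.$$

By (15), $|\tilde X^k|\le|X^{k_0}|+4\delta\max_{k_0\le l<k}|\tilde X^l|$. Induction proves (14).

In the same way, $V_i^k\le2\delta\nu_i\max_{l<k}(|V^l|+\sigma^2/\psi)$. So at all times $|V^k|\le\sigma^2/\psi$ and $V_i^k\le4\delta\nu_i\sigma^2/\psi$.

Now consider Phase III, and write $z_m=4^mt_i$. What is present at its start is multiplied by at most $(1+z_M)^{-2}$. For $m\ge1$, the noise added at level $m$ is multiplied by at most $(1+z_m/4)^{-2}$, because the cycle of level $m-1$ follows it. Since $2^{m-M}\nu_i=\psi\sqrt{z_m}/(BT)$ and $z_0\le1$, the final value satisfies

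$$V_i\le\frac{\delta\sigma^2}{BT}\Big(\frac{4\sqrt{z_M}}{(1+z_M)^2}+2\sum_{m:\,z_m\le1}z_m^2+2\sum_{m:\,z_m>1}16z_m^{-3/2}\Big)\le\frac{44\,\delta\sigma^2}{BT}.$$

Summing over $i$ finishes the proof. □

**Proof of Theorem 1.** By Lemma 1, Cycle$(m,S)$ uses at most $16SA(M+1)2^m$ iterations and $8\cdot2^m$ updates. Summing over the three phases gives $n\le CAM^2T\le CM^{16}T$ and at most $CMT$ updates.

Let $m\ge0$ be the least integer with $4^mh\mu\ge1$, so that $2^m<2/\sqrt{h\mu}$. If $m\le M$, Phase II contains $2^{M-m}\ge T\sqrt{h\mu}/2$ cycles with $a_l=\frac12$. If $m>M$, then $T\sqrt{h\mu}<1$. In both cases (14) shows that the final $X$ satisfies

$$|X|\le4\cdot2^{-T\sqrt{h\mu}/2}|X^0|.$$

Add the bound on $|V|$ from Lemma 6 and divide by $2$. □

**Proof of Theorem 2.** Put $D=\|\mathbf x^0-\mathbf x^*\|^2/h$. Let $y_m$ be $4^m|X|$ after the cycle of level $m$ in Phase I, and let $y_{-1}=|X^0|/4\le D/4$.

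For a fixed $t\in[0,1]$ define $J_{-1}=0$ and

$$J_m=\frac{4J_{m-1}}{(1+z_m)^2}+\min\{1,z_m\}^{3/2}.$$

Induction gives $J_m\le2z_m^{3/2}$, so $J_m\le6$ when $z_m\le2$. When $z_m>2$ we have $J_m\le\frac49J_{m-1}+1$. Hence $J_m\le6$ for all $m$.

Unroll the recursion for $X$. The initial error contributes at most $D\sup_{z\ge0}z/(1+z)^2=D/4$ to $y_m$. Therefore

$$y_m\le\frac D4+4\delta\sum_i\nu_iJ_m(t_i)\max_{l<m}y_l\le\frac D4+\frac12\max_{l<m}y_l .$$

It follows that $y_M\le D/2$. By (14), the remaining phases multiply $|X|$ by at most $2$, so the final value satisfies $|X|\le D/T^2$. Add the bound on $|V|$ and divide by $2$. □

**Proof of Theorem 3.** In the eigendirection $\lambda$, the mean error follows a recursion with characteristic polynomial

$$\Phi_\lambda(z)=z^2-\big(1+\beta-(p+q)\lambda\big)z+(\beta-q\lambda).$$

By Jensen's inequality and the hypothesis, both roots have modulus at most $1-\rho$ for each eigenvalue. In particular $\Phi_\lambda(\pm1)>0$, and $0<p=\Phi_1(1)<4$.

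Let $\mathcal J(\lambda)$ be the sum of squares of the impulse response of $\lambda((p+q)z-q)/\Phi_\lambda(z)$. For Gaussian features, $\operatorname{Cov}(\mathbf g^k)\succeq\|\mathbf x^k-\mathbf x^*\|_H^2H$, and the noises at different times are uncorrelated. Write $\ell_k=\mathbb E\|\mathbf x^k-\mathbf x^*\|_H^2$ and take $\ell_0>0$. Expanding the errors in the noises and summing over time gives

$$\sum_{k\ge0}\ell_k\ge\ell_0+\Big(\sum_i\mathcal J(\lambda_i)\Big)\sum_{k\ge0}\ell_k .$$

The sum of the $\ell_k$ is finite, so $\sum_i\mathcal J(\lambda_i)<1$.

The first impulse coefficient gives $(p+q)^2\le\mathcal J(1)<1$, hence $q<1$. The variance formula for a stable second-order filter reads

$$\mathcal J(\lambda)=\frac1{2(1-\beta+q\lambda)}\Big(\frac{p^2\lambda^2}{\Phi_\lambda(1)}+\frac{(p+2q)^2\lambda^2}{\Phi_\lambda(-1)}\Big)\ge\frac{p\lambda}{2(1-\beta+q\lambda)} .$$

Put $\gamma=1-\beta+q\mu$. For every eigenvalue, $0<1-\beta+q\lambda\le\gamma+\lambda$. Thus $\mathcal J(\lambda_i)\ge p/4$ whenever $\lambda_i\ge\gamma$, and

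$$p\cdot\#\{i:\lambda_i\ge\gamma\}<4. \tag{16}$$

Let $z',z''$ be the roots of $\Phi_\mu$. Then $\gamma=1-z'z''\ge\rho$. We also have

$$p\mu=(1-z')(1-z'')\ge\rho\gamma/2.$$

For real roots $z'\ge z''$, this follows from $\gamma\le2(1-z'')$. For conjugate roots, it follows from $\gamma\le2(1-|z'|)$. There are three cases.

- If $\gamma\le\mu$, then $\rho\le\mu$.
- If $\gamma>1$, then $\rho\le2p\mu\le8\mu$.
- Otherwise the count in (16) is $\lfloor\gamma^{-1/2}\rfloor\ge\gamma^{-1/2}/2$. Hence $p\le8\sqrt\gamma$, and $\rho^{3/2}\le\rho\sqrt\gamma\le16\mu$.

Since $\mu=d^{-2}$, each case gives $\rho\le8d^{-4/3}$. □

**Proof of Proposition 1.** Draw $\mathbf v=H^{1/2}(\mathbf x^*-\mathbf x^0)$ uniformly from the sphere determined by the prescribed gap. The labels depend on $\mathbf v$ only through its projection onto the span of the vectors $H^{-1/2}\mathbf a$. This span has dimension at most $d/2$.

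Given the data, the orthogonal component $\mathbf v^\perp$ has a symmetric distribution. Every estimator therefore satisfies

$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|_H^2\ge\mathbb E\|\mathbf v^\perp\|^2\ge\tfrac12\|\mathbf v\|^2.$$

Some fixed $\mathbf x^*$ has expected error at least this average. □
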